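\documentclass[]{scrartcl}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption Set}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1 \Vert}

\begin{document}

\title{On the First-Order Optimality of Averaging: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a sample is divided among $m$ machines, the easiest way to combine their M-estimates is to average them.
Rosenblatt and Nadler showed that, for a fixed dimension and a fixed number of machines, the error of this average is asymptotically that of the centralized estimate.
Their theorem allows non-convex and non-smooth losses. It rests on an asymptotic linearity theorem whose standard proof uses entropy bounds, chaining, peeling and a functional central limit theorem.
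We give a self-contained proof, in the same generality, that uses none of these tools.
The idea is to measure the remainder of the loss by a single $L^q$ norm of its difference quotients.
This norm tends to zero by dominated convergence, behaves like a standard deviation under independent sums, and controls the remainder uniformly.
We also show by example that the ratio form of the theorem needs a condition left implicit in its original statement: the gradient of the loss at the target must not vanish almost surely.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Datasets too large for one computer are often analyzed in pieces.
In the most economical scheme, $N$ observations are divided among $m$ machines, each machine minimizes its own empirical risk, and the $m$ minimizers are averaged.
The basic statistical question is how much accuracy this costs relative to minimizing the empirical risk of the whole sample.

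Early error bounds for this scheme are due to \citet{mcdonald2009} and \citet{zinkevich2010}.
For smooth losses, \citet{zhang2013} bounded its mean squared error, and \citet{liu2014} obtained exact asymptotics for maximum likelihood.
The main theorem of \citet[Theorem~1]{rosenblatt2016} states that for a fixed dimension there is no first-order cost: the ratio of the two errors tends to one in probability.
Their loss need only be Lipschitz near the target parameter and differentiable, in probability, at that one point.

Their deduction takes a few lines because it starts from the asymptotic linearity of M-estimators \citep[Theorem~5.23]{vaart1998}, which contains all of the difficulty.
Short proofs of asymptotic linearity are known for convex losses \citep{hjort1993} and for smooth ones \citep[e.g.,][]{kuchibhotla2018}.
Without either property, the proofs we know of go through the entropy methods of empirical process theory.
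See \citet[Sections~4, 5.1, 11.3 and~12.2]{sen2026} for a recent exposition.

In this paper we prove the theorem, including asymptotic linearity, from first principles.
Beyond calculus and standard facts on integration and convergence in probability, we use only the central limit theorem in $\R^p$.
Section~\ref{sec:setup} fixes the notation.
Section~\ref{sec:fixed_p} states the theorem, reduces it to two elementary inequalities, and treats a degenerate case.
Section~\ref{sec:discussion} compares the argument with the standard one.
Complete proofs are given in the appendices.

\section{Problem Setup}
\label{sec:setup}

Let $Z$ be a random element of a measurable space $\mathcal Z$, let $\Theta\subset\R^p$ be open and convex, and let $f(z,\theta)$ be a real-valued loss, measurable in $z$.
The target $\theta^*\in\Theta$ minimizes the risk $R(\theta)=\E f(Z,\theta)$.
For independent copies $Z_1,\dots,Z_n$ of $Z$, put $\hat R_n(\theta)=n^{-1}\sum_{i=1}^n f(Z_i,\theta)$.
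By an M-estimator we mean any sequence $\hat\theta_n\in\Theta$ such that
\begin{equation}
\label{eq:near_min}
 \hat R_n(\hat\theta_n)\le \inf_{\theta\in\Theta}\hat R_n(\theta)+o_P(n^{-1}).
\end{equation}
This includes exact minimizers, as well as the approximate ones of \citet[Remark~1]{rosenblatt2016}.

A sample of size $N=mn$ is divided into $m$ groups of size $n$, independently of the observed values.
Let $\hat\theta_n^{(j)}$ be the M-estimator of the $j$-th group and $\hat\theta_N$ that of the full sample.
We compare $\hat\theta_N$ with
\[
 \bar\theta=\frac1m\sum_{j=1}^m\hat\theta_n^{(j)}.
\]
We write $|\cdot|$ for the Euclidean norm and $v'$ for the transpose of a vector $v$.

\section{Fixed-$p$ Setting}
\label{sec:fixed_p}

As in the original theorem, $p$ and $m$ are fixed and $n\to\infty$.

\subsection{First Order Equivalence}
\label{sec:first_order}

The following is Assumption Set~1 of \citet{rosenblatt2016}, written out in formulas.

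\begin{assum}
\label{asum:first}
\leavevmode
\begin{enumerate}[label=A\arabic*, ref=(A\arabic*), leftmargin=4em]
\item \label{as:cons}
The M-estimators converge in probability to $\theta^*$.
\item \label{as:taylor}
$R(\theta^*+t)=R(\theta^*)+\frac12t'Vt+o(|t|^2)$ as $t\to0$, with $V$ symmetric and non-singular.
\item \label{as:diff}
For some measurable $g:\mathcal Z\to\R^p$, the remainder
\[
 r(z,t):=f(z,\theta^*+t)-f(z,\theta^*)-g(z)'t
\]
satisfies $r(Z,t)/|t|\to0$ as $t\to0$, almost surely or in probability.
\item \label{as:lip}
On a closed ball in $\Theta$ of radius $\delta>0$ around $\theta^*$, the function $f(z,\cdot)$ is $M(z)$-Lipschitz, where $\E M(Z)^2<\infty$.
\end{enumerate}
\end{assum}

We record some immediate consequences.
Since $\theta^*$ is an interior minimum, the expansion in \ref{as:taylor} can have no linear term, and $V$ is positive definite.
For a unit vector $v$, the variable $g(Z)'v$ is a limit in probability of difference quotients bounded by $M(Z)$.
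Letting $v$ range over a countable dense set gives $|g(Z)|\le M(Z)$ almost surely.
By dominated convergence, $\E g(Z)'v$ is a directional derivative of $R$ at $\theta^*$, and hence zero.
Thus, after discarding a null set,
\begin{equation}
\label{eq:basic}
 \E g(Z)=0,
 \qquad
 r(z,\cdot)\text{ is $2M(z)$-Lipschitz on }\{|t|\le\delta\}.
\end{equation}
With $\Gamma:=\E[g(Z)g(Z)']$, the central limit theorem gives
\begin{equation}
\label{eq:delta}
 \Delta_n:=-V^{-1}\frac1{\sqrt n}\sum_{i=1}^n g(Z_i)
 \ \overset{D}{\rightarrow}\ \mathcal N\big(0,V^{-1}\Gamma V^{-1}\big).
\end{equation}
The following theorem is proved in Appendix~\ref{apx:theorem}.

\begin{theorem}[Rosenblatt and Nadler]
\label{thm:main}
Under Assumption Set~\ref{asum:first},
\begin{equation}
\label{eq:linear}
 \sqrt N(\bar\theta-\theta^*)=\Delta_N+o_P(1)
 \qquad\text{and}\qquad
 \sqrt N(\hat\theta_N-\theta^*)=\Delta_N+o_P(1).
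\end{equation}
Unless $\Gamma$ is the zero matrix, it follows that for every norm $\norm{\cdot}$ on $\R^p$,
\begin{equation}
\label{eq:ratio}
 \frac{\norm{\bar\theta-\theta^*}}{\norm{\hat\theta_N-\theta^*}}=1+o_P(1).
\end{equation}
\end{theorem}

Eqs.~\eqref{eq:delta} and \eqref{eq:linear} also give the two corollaries that accompany the original theorem.

\begin{cor}[Equivalence and Asymptotic Normality]
Under Assumption Set~\ref{asum:first}, $\bar\theta-\hat\theta_N=o_P(N^{-1/2})$, and $\sqrt N(\bar\theta-\theta^*)$ has the limit law $\mathcal N(0,V^{-1}\Gamma V^{-1})$.
\end{cor}

\begin{remark}
The original statement of Eq.~\eqref{eq:ratio} does not exclude $\Gamma=0$, but Section~\ref{sec:example} shows that it can then be false.
Singular non-zero matrices $\Gamma$ are allowed, and Eq.~\eqref{eq:linear} holds for every $\Gamma$.
\end{remark}

\subsection{The Remainder Term}
\label{sec:remainder}

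In the local coordinate $h=\sqrt n(\theta-\theta^*)$, the empirical risk is a quadratic function plus an error.
For $|h|\le\delta\sqrt n$, the random part of this error is
\begin{equation}
\label{eq:U}
 U_n(h):=\sum_{i=1}^n\Big[r(Z_i,h/\sqrt n)-\E\, r(Z,h/\sqrt n)\Big].
\end{equation}
Theorem~\ref{thm:main} follows by completing a square once we have the next bound, proved in Appendix~\ref{apx:prop}.

\begin{prop}[Uniform Remainder Bound]
\label{prop:remainder}
Under \ref{as:diff} and \ref{as:lip},
\[
 \E\bigg[\sup_{|h|\le\delta\sqrt n}\Big(\frac{U_n(h)}{1+|h|^2}\Big)^2\bigg]\to0 .
\]
\end{prop}

To prove it we replace the supremum by an integral.
For a function $u$ on a ball in $\R^p$, define
\[
 Du(x,y):=\frac{u(x)-u(y)}{|x-y|}
\]
when $x$ and $y$ are distinct points of the ball, and $Du:=0$ elsewhere on $\R^{2p}$.
Set
\[
 q:=4p,
 \qquad
 \mathrm d\mu:=(1+|x|+|y|)^{-q}\,\mathrm dx\,\mathrm dy,
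\]
and let $\norm{\cdot}_q$ be the norm of $L^q(\mu)$.
The measure $\mu$ is finite because $q>2p$.
We need two properties of this norm, both proved in Appendix~\ref{apx:lemmas}.
The first is deterministic.

\begin{lemma}
\label{lem:sup}
Let $u$ be a Lipschitz function on a closed ball centered at $0$, with $u(0)=0$.
Then, for every $h$ in the ball,
\[
 |u(h)|\le C_p\,(1+|h|^2)\,\norm{Du}_q,
\]
where $C_p$ depends only on $p$.
\end{lemma}

The second is the $L^q$ analogue of the additivity of variance.

\begin{lemma}
\label{lem:sum}
Let $Y$ be a measurable function on $\mathcal Z\times\R^{2p}$, write $Y(z)$ for $Y(z,\cdot)$, and suppose that $\E\norm{Y(Z)}_q^2<\infty$. Then
\[
 \E\,\Big\Vert\frac1{\sqrt n}\sum_{i=1}^n\big[Y(Z_i)-\E Y(Z)\big]\Big\Vert_q^2
 \le 4q\,\E\norm{Y(Z)}_q^2 .
\]
\end{lemma}

Together, the lemmas reduce Proposition~\ref{prop:remainder} to a statement about a single observation.
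There, \ref{as:diff} supplies pointwise convergence and \ref{as:lip} supplies domination.

\paragraph{Sources of the Argument.}
Neither lemma is new.
Lemma~\ref{lem:sup} is a weighted form of the fractional Sobolev embedding $W^{3/4,\,4p}\subset C^{1/2}$ \citep[Theorem~8.2]{dinezza2012}, an inequality of the type introduced by \citet{garsia1970}.
We prove it by absorbing a H\"older seminorm into the left-hand side, a familiar device in analysis.
Lemma~\ref{lem:sum} is Nemirovski's inequality, or the type~2 property of $L^q$, and we follow its known proof by smoothness of the norm \citep{duembgen2010}.
Deriving asymptotic linearity from a weighted remainder bound by completing the square goes back to \citet{pollard1985}.

Two other lines of work are close in spirit.
\citet{zinn1977} derived the central limit theorem of \citet{jain1975} for Lipschitz processes from a type~2 property.
In likelihood theory, suprema have long been controlled through moments of increments \citep{ibragimov1981}, or through Sobolev inequalities when the criterion is smooth \citep{yoshida2011,kobayashi2025}.
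Our contribution is to observe that one weighted norm of difference quotients gives the entire remainder bound under \ref{as:diff} and \ref{as:lip} alone.
We are not aware of an earlier proof along these lines.

\subsection{A Degenerate Example}
\label{sec:example}

We now show that Eq.~\eqref{eq:ratio} may fail when $\Gamma=0$.
Take $p=1$, $m=2$, $\Theta=(-2,2)$, $Z$ uniform on $[-1,1]$, and the positive loss
\[
 f(z,\theta)=2+\tfrac12\theta^2-\tfrac23\,z\,\theta|\theta|^{1/2}.
\]
Then $R(\theta)=2+\theta^2/2$, so $\theta^*=0$ and $V=1$.
The derivative of the loss is $\theta-z|\theta|^{1/2}$, so we may take $g=0$ and $M=4$.
A sample with mean $\bar z$ has the unique empirical minimizer $\bar z|\bar z|$, which is consistent.
Hence Assumption Set~\ref{asum:first} holds.

Let $a$ and $b$ be the sample means on the two machines.
With probability $1/2$ they have opposite signs, and then, almost surely,
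\[
 \frac{|\bar\theta|}{|\hat\theta_N|}
 =\frac{|a^2-b^2|/2}{(a+b)^2/4}
 =2\,\frac{|a-b|}{|a+b|}>2 .
\]
Since this holds for every $n$, the ratio does not tend to one.

\section{Discussion}
\label{sec:discussion}

We have proved the first-order equivalence of the averaged and centralized estimators without adding convexity, smoothness or higher moments to the original assumptions.

\paragraph{Insights.}
The standard proof \citep{vaart1998} has two stages.
The first establishes the $\sqrt n$ rate by peeling the parameter space into dyadic shells (Theorem~5.52 and Corollary~5.53 there).
The second shows that $U_n$ is negligible on bounded sets, using a functional central limit theorem for classes that change with $n$ (Theorem~19.28 and Lemma~19.31).
Both stages rest on a bracketing maximal inequality, proved by Bernstein's inequality and chaining with a truncation at every level (Lemmas~19.32--19.34).
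One may use symmetrization and Dudley's entropy integral in place of bracketing, but this still requires chaining and leaves both stages in place.

Three features of the quantity $\norm{Du}_q$ make these steps unnecessary.
First, it is an integral, so pointwise convergence is enough to make it small, and no nets or tightness argument are needed.
Second, the high exponent $q$ applies to the parameter and not to the data.
Lemma~\ref{lem:sum} therefore needs only a second moment of $M$, and no truncation or exponential inequality.
Third, the weight in $\mu$ covers all $|h|\le\delta\sqrt n$ at once, so the rate needs no separate proof.

\paragraph{Future Research.}
The argument is tied to a fixed dimension through the exponent $q=4p$ and the constant $C_p$.
It does not address the second-order or high-dimensional results of \citet{rosenblatt2016}, which have different assumptions.
On the other hand, Eq.~\eqref{eq:key} below holds for every $n$.
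Combined with a rate of convergence in \ref{as:diff}, it may help determine how fast $m$ can grow for non-smooth losses.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}}
\label{apx:theorem}

Translate the parameter so that $\theta^*=0$, and consider first a single sample of size $n$.
Since $\E g(Z)=0$, we have $\E\,r(Z,t)=R(t)-R(0)$.
The definitions of $r$, $\Delta_n$ and $U_n$ then give, for $|h|\le\delta\sqrt n$, the identity
\[
 n\big[\hat R_n(h/\sqrt n)-\hat R_n(0)\big]
 =-h'V\Delta_n+n\big[R(h/\sqrt n)-R(0)\big]+U_n(h).
\]
Let $h_n$ be any random sequence with $h_n/\sqrt n=o_P(1)$.
The identity applies to $h_n$ with probability tending to one.
By \ref{as:taylor} and Proposition~\ref{prop:remainder}, its right-hand side equals
\begin{equation}
\label{eq:quadratic}
 \tfrac12(h_n-\Delta_n)'V(h_n-\Delta_n)-\tfrac12\Delta_n'V\Delta_n+o_P(1)\,(1+|h_n|^2).
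\end{equation}
We may take $h_n=\sqrt n\,\hat\theta_n$, by \ref{as:cons}.
We may also take $h_n=\Delta_n$, which is $O_P(1)$ by Eq.~\eqref{eq:delta}.
By Eq.~\eqref{eq:near_min}, the value of \eqref{eq:quadratic} at the first choice exceeds its value at the second by at most $o_P(1)$.
Write $d_n=\sqrt n\,\hat\theta_n-\Delta_n$, and let $\lambda>0$ be the smallest eigenvalue of $V$.
Then
\[
 \tfrac\lambda2|d_n|^2
 \le o_P(1)\,\big(1+|d_n+\Delta_n|^2+|\Delta_n|^2\big)
 \le\varepsilon_n\,(1+|d_n|^2)
\]
for some non-negative $\varepsilon_n=o_P(1)$, again because $\Delta_n=O_P(1)$.
On the event $\{\varepsilon_n\le\lambda/4\}$, whose probability tends to one, this gives $|d_n|^2\le4\varepsilon_n/\lambda$.
Hence
\begin{equation}
\label{eq:one_sample}
 \sqrt n\,\hat\theta_n=\Delta_n+o_P(1).
\end{equation}

Applied to the full sample, this is the second half of Eq.~\eqref{eq:linear}.
For the first half, let $\Delta_n^{(j)}$ be the statistic \eqref{eq:delta} of the $j$-th group, and apply Eq.~\eqref{eq:one_sample} to each of the $m$ groups:
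\[
 \sqrt N\,\bar\theta
 =\frac1{\sqrt m}\sum_{j=1}^m\sqrt n\,\hat\theta_n^{(j)}
 =\frac1{\sqrt m}\sum_{j=1}^m\Delta_n^{(j)}+o_P(1)
 =\Delta_N+o_P(1).
\]

Finally, suppose that $\Gamma\ne0$.
The Gaussian limit of $\sqrt N\,\hat\theta_N$ then has no atom at $0$.
Thus $\hat\theta_N\ne0$ with probability tending to one, and $1/\norm{\sqrt N\,\hat\theta_N}=O_P(1)$.
By the triangle inequality,
\[
 \bigg|\frac{\norm{\bar\theta}}{\norm{\hat\theta_N}}-1\bigg|
 \le\frac{\norm{\sqrt N(\bar\theta-\hat\theta_N)}}{\norm{\sqrt N\,\hat\theta_N}}
 =o_P(1),
\]
which is Eq.~\eqref{eq:ratio}. \hfill$\Box$

\section{Proof of Proposition~\ref{prop:remainder}}
\label{apx:prop}

We may assume $M\ge1$.
For $|h|\le\delta\sqrt n$, let $r_n(z,h)=\sqrt n\,r(z,h/\sqrt n)$, and let $Y_n(z)=Dr_n(z,\cdot)$.
Since $r_n$ is continuous in $h$, the function $Y_n$ is jointly measurable, and the supremum in the proposition may be taken over a countable set.
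By Eq.~\eqref{eq:basic}, $|Y_n(z)|\le2M(z)$ everywhere on $\R^{2p}$.

The function $U_n$ is Lipschitz and vanishes at $0$, and by linearity
\[
 DU_n=\frac1{\sqrt n}\sum_{i=1}^n\big[Y_n(Z_i)-\E Y_n(Z)\big].
\]
Lemmas~\ref{lem:sup} and~\ref{lem:sum} therefore give
\begin{equation}
\label{eq:key}
 \E\bigg[\sup_{|h|\le\delta\sqrt n}\Big(\frac{U_n(h)}{1+|h|^2}\Big)^2\bigg]
 \le C_p^2\,\E\norm{DU_n}_q^2
 \le4q\,C_p^2\,\E\norm{Y_n(Z)}_q^2 .
\end{equation}

It remains to show that the right-hand side tends to zero.
By \ref{as:diff}, $r_n(Z,h)\to0$ in probability for each fixed $h$.
Hence $Y_n(Z)\to0$ in probability at each fixed point of $\R^{2p}$.
As $|Y_n|/M\le2$ and $\mu$ is finite, bounded convergence yields
\[
 \E\norm{Y_n(Z)/M(Z)}_q^q=\int\E\,|Y_n(Z)/M(Z)|^q\,\mathrm d\mu\to0 .
\]
So $\norm{Y_n(Z)}_q^2\to0$ in probability.
This sequence is bounded by the integrable variable $4\mu(\R^{2p})^{2/q}M(Z)^2$, so its expectation tends to zero as well. \hfill$\Box$

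\section{Two Elementary Inequalities}
\label{apx:lemmas}

\subsection{Proof of Lemma~\ref{lem:sup}}

Fix $h\ne0$, let $B=\{x:|x|\le|h|\}$, and put
\[
 H=\sup_{x,y\in B,\ x\ne y}\frac{|u(x)-u(y)|}{|x-y|^{1/2}},
 \qquad
 I=\Big(\iint_{B\times B}|Du|^q\,\mathrm dx\,\mathrm dy\Big)^{1/q}.
\]
Then $H<\infty$ because $u$ is Lipschitz, and $I\le(1+2|h|)\norm{Du}_q$ by the definition of $\mu$.

Take $x,y\in B$ at distance $t>0$.
The set of points of $B$ within $t/16$ of $x$ contains a ball of radius $t/32$, obtained by shrinking $B$ towards $x$.
The same is true for $y$.
So the pairs $(a,b)\in B\times B$ with $|a-x|\le t/16$ and $|b-y|\le t/16$ form a set of volume at least $c\,t^{2p}$, where $c>0$ depends only on $p$.
At one such pair, $|Du|^q$ is at most its average over this set.
Since $q=4p$, this pair satisfies
\[
 |Du(a,b)|\le K\,I\,t^{-1/2},\qquad K:=c^{-1/q}.
\]
As $|a-b|\le2t$,
\begin{align*}
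 |u(x)-u(y)|
 &\le|u(x)-u(a)|+|u(b)-u(y)|+|u(a)-u(b)|\\
 &\le2H(t/16)^{1/2}+2t\cdot K I t^{-1/2}
 =\big(\tfrac12H+2KI\big)\,t^{1/2}.
\end{align*}
Dividing by $t^{1/2}$ and taking the supremum gives $H\le\frac12H+2KI$, so $H\le4KI$.
Since $u(0)=0$,
\[
 |u(h)|\le H|h|^{1/2}\le4K|h|^{1/2}(1+2|h|)\norm{Du}_q\le C_p(1+|h|^2)\norm{Du}_q ,
\]
as claimed. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:sum}}

For $a,b\in L^q(\mu)$ and $t\in\R$, write $w=a+tb$ and $\varphi(t)=\norm{w}_q^2$.
As $q$ is even, $\varphi=Q^{2/q}$ for the polynomial $Q(t)=\int w^q\,\mathrm d\mu$.
If $Q$ has no real zero, then concavity of $s\mapsto s^{2/q}$ and H\"older's inequality give
\[
 \varphi''\le\tfrac2q\,Q^{2/q-1}Q''
 =2(q-1)\norm{w}_q^{2-q}\int w^{q-2}b^2\,\mathrm d\mu
 \le2q\norm{b}_q^2 .
\]
If $Q(t_0)=0$, then $\varphi(t)=(t-t_0)^2\norm{b}_q^2$, and $\varphi''\le2q\norm{b}_q^2$ again.
Taylor's formula now yields
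\begin{equation}
\label{eq:smooth}
 \norm{a+b}_q^2\le\norm{a}_q^2+\int J(a)\,b\,\mathrm d\mu+q\norm{b}_q^2,
\end{equation}
where $J(a)=2\norm{a}_q^{2-q}a^{q-1}$ and $J(0)=0$.
By H\"older's inequality, $\int|J(a)\,b|\,\mathrm d\mu\le2\norm{a}_q\norm{b}_q$.

Let $X_i=Y(Z_i)-\E Y(Z)$.
Since $\norm{\E Y(Z)}_q\le\E\norm{Y(Z)}_q$, we have $\E\norm{X_i}_q^2\le4\,\E\norm{Y(Z)}_q^2$.
Apply Eq.~\eqref{eq:smooth} with $a=X_1+\dots+X_{k-1}$ and $b=X_k$.
The integral term has mean zero by Fubini's theorem, because $X_k$ is centered and independent of $a$.
Taking expectations and summing over $k=1,\dots,n$ gives
\[
 \E\norm{X_1+\dots+X_n}_q^2\le q\sum_{k=1}^n\E\norm{X_k}_q^2\le4qn\,\E\norm{Y(Z)}_q^2 .
\]
Dividing by $n$ proves the lemma. \hfill$\Box$

\end{document}
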